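# Cross-validation over all orders in unimodal hierarchies of kernels

Claude

*Autonomous unpublished manuscript*

**Summary.** Berlinet's multiple kernel method selects from the data the order of a kernel in a hierarchy together with the window-width. We study it for a square integrable density on the line, with no bound on the order and no restriction on the window-width. The basic density may be selected as well, among symmetric unimodal shapes lying between two fixed envelopes; this covers all symmetric log-concave densities at once. We prove that least squares cross-validation attains the smallest mean integrated squared error in the whole family, up to a factor $1+\varepsilon$ and a term of order $1/n$. It is therefore asymptotically optimal unless the characteristic function has bounded support. For a class of very smooth laws, including the normal law, it does asymptotically as well as the best of all kernels. The proof rests on estimates for reproducing kernels of polynomials which are uniform in the degree and in the weight. Unimodality cannot be omitted: the method breaks down for arbitrarily small perturbations of the Epanechnikov density.

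*Mathematics Subject Classification (2020):* 62G07, 62G20, 42C05

## 1 Introduction

Let $X_1,\dots,X_n$ be independent real random variables with density $f\in L^2(\mathbb R)$ and characteristic function $\varphi$. Absorbing the window-width into the kernel $L$, put

$$f_L(x)=\frac1n\sum_{i=1}^nL(x-X_i),\qquad \mathrm{ISE}(L)=\int(f_L-f)^2,\qquad \mathrm{MISE}(L)=\mathbb E\,\mathrm{ISE}(L).$$

Berlinet (1993) showed that a basic density generates a hierarchy of kernels of increasing order, obtained by multiplying it by reproducing kernels of spaces of polynomials. His work was motivated by two problems: the joint choice of order and window-width, and the choice of shape. For the first he proposed the multiple kernel method. One fixes the basic density and a maximal order, and then minimizes a criterion such as

$$\mathrm{CV}(L)=\int f_L^2-\frac{2}{n(n-1)}\sum_{i\ne j}L(X_i-X_j).$$

He did not analyse the error of this procedure, and he left a data-based choice of the basic density for future work.

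A maximal order has a cost. In a given hierarchy, kernels of order at most $p$ cannot beat the rate $n^{-2p/(2p+1)}$, however smooth $f$ is. We show that no maximal order is needed. Let $\mathcal F$ consist of the kernels of all orders and all window-widths generated by any set of symmetric log-concave densities, possibly all of them. Section 2 allows more general unimodal shapes. Let

$$M_n=\inf_{L\in\mathcal F}\mathrm{MISE}(L),$$

and let $L_n$ minimize CV over $\mathcal F$ to within $1/n$. By Theorem 3, for every $\varepsilon>0$ and $n\ge n_0(\varepsilon)$,

$$\mathbb E\,|\mathrm{ISE}(L_n)-M_n|\le\varepsilon M_n+C_\varepsilon\,\frac{1+\|f\|_2^2}{n}.\tag{1.1}$$

Neither $n_0$ nor $C_\varepsilon$ depends on $f$. This has the following consequences.

- $\mathrm{ISE}(L_n)/M_n\to1$ in mean unless $\varphi$ has bounded support. In that case the risk is $O(1/n)$.
- If $|\varphi|$ is decreasing and rapidly varying, any one of these hierarchies attains asymptotically the bound of Watson and Leadbetter (1963), which is the risk of the best kernel designed with knowledge of $f$.
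- For rough densities the shape matters. At the exponential density that bound is attained when the shape is free, and is missed by a constant factor in the Epanechnikov hierarchy.

For one kernel, the optimality of cross-validation is due to Hall (1983) and, for all bounded $f$, to Stone (1984). We start from their decomposition of the criterion. Hall and Marron (1988) studied the choice of order for kernels with Fourier transform $\exp(-|t|^p)$. Vieu (1999) gave asymptotic support to a version of Berlinet's method which combines plug-in and cross-validation. For bounded $f$, Lerasle et al. (2016) obtained sharp oracle inequalities over a finite set of $N$ kernels, with a remainder of order $(\log N)^2/n$. Rigollet (2006) and Dalelane (2005) compete with the kernels whose Fourier transform is monotone on $(0,\infty)$. The latter uses cross-validation, assumes $f$ bounded, and has the remainder $n^{\delta-1}\log^{5/2}n$. These results do not cover a whole hierarchy, which is infinite and whose Fourier transforms oscillate in general. The size of the remainder also matters, since $M_n$ is of order $\sqrt{\log n}/n$ at the normal law.

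The passage to unbounded order is the main difficulty. Theorem 4 gives a continuous basic density, as close as we wish to that of Epanechnikov, for which CV is almost surely unbounded below on the hierarchy, although the method works under any fixed bound on the order. We therefore need information on all orders at once, and Sects. 3 to 5 derive it from unimodality. For a fixed weight, locally uniform convergence of the rescaled reproducing kernel to the sinc kernel is known under weak conditions (Lubinsky 2009; Eichinger et al. 2021). We require global estimates which are uniform in the weight, in particular uniform decay of the Fourier transform beyond the cut-off frequency. Section 6 contains the probability bounds, and Sect. 7 treats the multiple kernel method.

We consider only symmetric shapes and the estimation of $f$ itself. Our constants come from compactness arguments and are not explicit. The benchmark is the smallest MISE, not the smallest ISE for the given sample as in Stone's theorem.

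## 2 Definition of the family of kernels

Fix $A\ge3$. A *shape* is an even function $w$, nonincreasing and left continuous on $(0,\infty)$, such that

$$1-|x|\le w(x)\le\min(1,Ae^{-|x|/A}),\qquad w\geq 0.\tag{2.1}$$

It can be written $w=\int\mathbb 1_{[-a,a]}\,\mu(da)$ with a probability measure $\mu$ on $(0,\infty)$.

Every symmetric log-concave density, taken upper semicontinuous, is a shape after rescaling both axes. Indeed, arrange that $w(0)=1$ and $\sup\{x:w(x)\ge1/e\}=1$. Then $w(x)\ge e^{-|x|}$ for $|x|\le1$ and $w(x)\le e^{-|x|}$ for $|x|>1$. Thus the Legendre, Epanechnikov, Gram–Charlier and Laguerre hierarchies of Berlinet (1993) are all covered with $A=3$.

Let $(p_i)$ be the orthonormal polynomials in $L^2(w)$. For even $r\ge0$ put

$$P(x)=\sum_{i=0}^rp_i(0)p_i(x),\qquad K=Pw,\qquad B(x)=xP(x),\qquad\tau=K(0).$$

Then $K$ is the kernel of order $r+2$ in the hierarchy of $w/\int w$. By reproduction and symmetry,

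$$\int qK=q(0)\quad\text{for all polynomials }q\text{ of degree at most }r+1.\tag{2.2}$$

Hence $B$ is a multiple of $p_{r+1}$, and

$$P(z)=\tau\prod_{j=1}^{r/2}(1-z^2/z_j^2),\quad z_j>0,\qquad\qquad\|K\|_2^2\le\int P^2w=\tau.\tag{2.3}$$

Also $1/\tau=\min\int(1-xq(x))^2w$ over polynomials $q$ of degree less than $r$. So $\tau\ge1/(2A^2)$. For fixed $w$ we have $\tau\to\infty$ as $r\to\infty$, because the exponential tails make the polynomials dense in $L^2(x^2w)$.

Given any nonempty set of shapes, $\mathcal F$ is the family of all kernels $h^{-1}K(\cdot/h)$, where $w$ is in this set, $r$ is even and $h>0$.

We write $\hat g(t)=\int e^{itx}g(x)dx$ and $z=x+iy$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $A$ and on their subscripts.

## 3 Bounds valid at every order

The first lemma is related to the classical bound for monotone weights in Szegő (1975, Sect. 7.2).

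**Lemma 1** *For all real $x$,*

$$P(x)^2w(x)\le\tau^2,\qquad|x|P(x)^2w(x)\le\tau/2.$$

*Moreover $\int aP(a)^2\mu(da)=\tau/2$.*

*Proof.* By (2.2), the function $x^2P^2w/(x^2-z_j^2)$ has integral zero over $(0,\infty)$. It is nonpositive before $z_j$ and nonnegative after. Its integral against a nonincreasing function $\gamma$ is therefore nonpositive. Since $xP'/P=\sum_j2x^2/(x^2-z_j^2)$, we get

$$\int_0^\infty\gamma\,xPP'w\le0,$$

with equality for $\gamma=1$. The choices $\gamma=x^{-1}\mathbb 1_{(0,s]}$ and $\gamma=\mathbb 1_{(0,s]}$ give

$$\int_0^s(P^2)'w\le0,\qquad\int_0^s(xP^2)'w\le\tau/2.$$

For a smooth $g\geq0$ on $[0,\infty)$,

$$\int_0^sg'w=\int g(a\wedge s)\mu(da)-g(0)\ge g(s)w(s)-g(0).$$

This proves both inequalities. The identity is the case $\gamma=1$, $g=xP^2$, $s=\infty$. □

For $y>0$ define

$$Q(z)=\int\frac{B(s)w(s)}{s-z}ds,\qquad m(z)=\int\frac{B(s)^2w(s)}{s-z}ds,\qquad D(y)=\int\frac{B(s)^2w(s)}{s^2+y^2}ds.$$

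The function $D$ is decreasing and $0<D\le\tau$. As $B$ is orthogonal to $(B(s)-B(z))/(s-z)$,

$$B(z)Q(z)=m(z),\qquad P(iy)Q(iy)=D(y).\tag{3.1}$$

Since $\operatorname{Im}m>0$, $Q$ has no zeros. From $Q(z)=1+z\int K(s)(s-z)^{-1}ds$ we obtain

$$|Q(z)-1|\le|z|\sqrt{\pi\tau/y},\qquad Q(z)=-iz\int_0^\infty(1-\hat K(t))e^{itz}dt.\tag{3.2}$$

**Lemma 2** *We have $Q(iy)\ge e^{-C\tau y}$ for $y\ge1/(16\tau)$, and $|P(z)|\le C\tau e^{C\tau|z|}$ on $\mathbb C$. Moreover*

$$\|K\|_2^2\ge c\tau,\qquad\int_{-1}^1B^2w\ge c/\tau.\tag{3.3}$$

*Proof.* By (3.2), the function $\log(12|z+i|/|Q(z/\tau)|)$ is positive and harmonic for $y>1/32$, and is at most $C$ at $z=i/16$. By Harnack's inequality its value at $iy$ is at most $Cy$ for $y\ge1/16$. This is the bound on $Q$.

By (3.1), $P(iy)\le\tau/Q(iy)$. By (2.3), $|P(z)|\le P(i|z|)$, and the right side increases with $|z|$. This gives the bound on $P$. Cauchy's estimate now shows that $P\ge\tau/2$ for $|x|\le c/\tau$. For $c$ small we also have $w\ge1/2$ there, and (3.3) follows. □

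The identity behind the next lemma is a form of the ladder relations for orthogonal polynomials (Chen and Ismail 1997).

**Lemma 3** *For $y>0$,*

$$\frac{d}{dy}\log\frac{yP(iy)}{Q(iy)}\le\frac{\tau}{yD(y)}.$$

*Proof.* Orthogonality gives $\int B'(s)B(s)w(s)(s-z)^{-1}ds=B'(z)Q(z)$. Hence

$$B'Q-BQ'=2B'Q-m'=\int\frac{\partial}{\partial s}\Big(\frac{B(s)^2}{s-z}\Big)w(s)\,ds=\int\frac{2a^3P(a)^2}{a^2-z^2}\,\mu(da).$$

At $z=iy$ the right side is at most $\tau$ by Lemma 1. The left side is $yD(y)$ times the derivative in the statement. □

## 4 Sequences of kernels of increasing order

**Theorem 1** *Consider a sequence of kernels $K=Pw$, in which both the shape and the order may vary, such that $\tau\to\infty$. Then*

(i) *$\tau^{-1}K(x/\tau)\to\sin(\pi x)/(\pi x)$ in $L^2(\mathbb R)$;*

(ii) *$\sup_{0<y\le1}yD(y)$ remains bounded;*

(iii) *$\sup_{|t|\ge\theta\tau}|\hat K(t)|\to0$ for every $\theta>\pi$.*

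*Proof.* It suffices to find, in every subsequence, a further subsequence along which the assertions hold. We omit the index of the sequence. Constants in this proof may depend on the subsequence and on the compact sets considered.

By Helly's theorem we may assume $w\to w_\infty$ pointwise. Let $I$ be the interior of $\{w_\infty>0\}$. It is an interval containing $(-1,1)$.

*Step 1: growth near the real axis.* We have $m(z)=z\int s^2P^2w\,(s^2-z^2)^{-1}ds$. Together with (3.2) and (3.3), this shows that on compact subsets of the upper half-plane

$$c/\tau\le\operatorname{Im}m\le|m|\le C\tau,\qquad|Q|\le C\sqrt\tau.$$

By (3.1) and Lemma 2, the harmonic functions $\tau^{-1}\log|P|$ lie there between $-o(1)$ and $C$. We may thus assume that, locally uniformly,

$$\tau^{-1}\log|P|\to u,\qquad\tau^{-1}\log|Q|\to-u,$$

where $u\ge0$ is harmonic.

Take a closed upper half-disc centred at $x_0\in I$ whose diameter lies in $I$. By Lemma 1, eventually $|P|\le C_0\tau$ on the diameter. By Lemma 2 and (3.2), the subharmonic functions

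$$v_1=\frac1\tau\log\frac{|P(z)|}{C_0\tau},\qquad v_2=\frac1\tau\log\frac{|Q(z+i/\tau)|}{3|\tau z+2i|}$$

are uniformly bounded above on the half-disc and nonpositive on the diameter. At points $z$ of the half-disc of half the radius, harmonic measure has density at most $Cy$ on the arc. Hence $v_1\le Cy$ and $0\le u\le Cy$ there. So $u$ extends harmonically across $I$ by reflection, and

$$\rho(x)=\partial_yu(x)$$

is real analytic on $I$.

The functions $v_1-u$ and $v_2+u$ are nonpositive on the diameter, bounded above, and tend to zero on the open arc. By dominated convergence they are at most $o(1)y$ on the smaller half-disc. Consequently, for every $\delta>0$ there is $\eta\in(0,1/2)$ such that eventually, for $|x-x_0|\le\eta$ and $0\le y\le\eta$,

$$|P(z)|\le C_0\tau\,e^{(\rho(x_0)+\delta)\tau y},\tag{4.1}$$

$$|Q(z+i/\tau)|\le3|\tau z+2i|\,e^{-(\rho(x_0)-\delta)\tau y}.\tag{4.2}$$

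*Step 2: proof of* (i). As in Lubinsky (2008), we identify a limit among entire functions of exponential type. By Lemma 2 we may assume $\tau^{-1}P(z/\tau)\to g(z)$ locally uniformly, with $g(0)=1$. The functions $\tau^{-1}K(\cdot/\tau)$ have $L^2$ norm at most one and converge pointwise, hence weakly, to $g$.

Put $\rho_0=\rho(0)$. By (4.1), $g$ has exponential type at most $\rho_0$, so $\hat g$ vanishes outside $[-\rho_0,\rho_0]$. By (3.2) and (4.2),

$$\Big|\int_0^\infty(1-\hat g(t))e^{itz}dt\Big|\le Ce^{-\rho_0y},\qquad y\ge1.$$

By the Paley–Wiener theorem for the half-plane, $\hat g=1$ on $(0,\rho_0)$. Thus $g(x)=\sin(\rho_0x)/(\pi x)$, and $g(0)=1$ forces

$$\rho(0)=\pi.$$

Since $\|g\|_2=1$, the weak convergence is strong.

*Step 3: proof of* (ii). By (4.2) at $x_0=0$, there are $C_1$ and $\eta$ such that $-\log Q(iy)\ge2\tau y$ for $C_1/\tau\le y\le\eta$. By Lemma 2 there is $\kappa>1$ such that $-\log Q(iy/\kappa)\le\tau y$ in this range, after increasing $C_1$. Integrate Lemma 3 over $[y/\kappa,y]$. As $yP(iy)$ increases and $D$ decreases, we get

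$$\tau y\le\tau\log\kappa/D(y).$$

For $y\le C_1/\tau$ use $D\le\tau$, and for $\eta\le y\le1$ use $D(y)\le D(\eta)$.

*Step 4: oscillation away from the origin.* To prove (iii), let $t$ vary with the index so that $t/\tau\to\theta'\in(\pi,\infty]$. We must show that $\hat K(t)\to0$.

Let $x_0\in I$. If $\rho(x_0)<\theta'$, put $\Phi(z)=P(z)e^{itz}$. If $\rho(x_0)>\theta'$, put $\Phi(z)=Q(z)e^{\pm itz}$. By (4.1), (4.2) and (3.2), there are in both cases $\delta,\eta>0$ with

$$|\Phi(z)|\le C\tau y^{-1/2}e^{-\delta\tau y},\qquad|x-x_0|\le\eta,\quad0<y\le\eta.$$

Integrate horizontally from $x_0+i\eta$ and then vertically. This shows that the second primitive of $\Phi$ based at that point is $O(\tau^{-1/2})$ on the real segment. So the boundary values of $\Phi$ tend to zero as distributions near $x_0$. The boundary value of $\operatorname{Im}Q$ is $\pi xK(x)$. Therefore, as distributions near $x_0$, $P(x)e^{itx}\to0$ in the first case and $xK(x)e^{itx}\to0$ in the second.

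By (ii), $P\sqrt w\,e^{itx}$ is bounded in $L^2(|x|>s)$ for each $s>0$. On compact subsets of $I\setminus\{0\}$, the functions $w^{\pm1/2}$ converge boundedly. Also $\rho=\theta'$ only on a discrete set, since $\rho$ is analytic and $\rho(0)\ne\theta'$. Thus every weak limit of $P\sqrt w\,e^{itx}$ vanishes almost everywhere on $I$. It follows that

$$\int\psi Ke^{itx}dx\to0\tag{4.3}$$

whenever the functions $\psi$ are uniformly bounded, converge pointwise, and vanish on a fixed neighbourhood of $0$. Indeed $\psi\sqrt w$ then converges in $L^2$, by (2.1), to a function which vanishes almost everywhere outside $I$.

*Step 5: the origin.* By (4.1), $|P(z)e^{itz}|\le C\tau e^{-\delta\tau y}$ for $|x|\le\eta$ and $0\le y\le\eta$, with suitable $\delta,\eta>0$. Cauchy's theorem on a rectangle gives

$$\Big|\int_{-a}^aP(x)e^{itx}dx\Big|\le C,\qquad0<a\le\eta.$$

Fix $0<s<\eta$ and a smooth function $\chi$ supported in $[-s,s]$ and equal to one near $0$. Write

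$$K=P\,(w-w(s))_++w(s)\chi P+(1-\chi)\min(w,w(s))P.$$

The first term is $\int_{(0,s)}P\,\mathbb 1_{[-a,a]}\,\mu(da)$, and $\mu(0,s)=1-w(s)\le s$. It contributes at most $Cs$ to $|\hat K(t)|$. The second contributes $o(1)$ by Step 4, and so does the third by (4.3). Letting $s\to0$ ends the proof. □

**Corollary 1** *For every shape, every order and every $y>0$,*

$$\int_{-y}^yB^2w\le Cy(1+y).$$

*Proof.* Since $D\le\tau$, part (ii) implies that $yD(y)\le C$ on $(0,1]$, uniformly over all shapes and orders. The integral is at most $2y^2D(y)$, and $D$ decreases. □

## 5 Uniform properties of higher order kernels

Let $\mathcal F_1$ be the set of all kernels $k=h^{-1}K(\cdot/h)$, of any shape and order, with $k(0)\le1$.

### 5.1 Local variation

The Legendre hierarchy shows that total variation is not bounded on $\mathcal F_1$. A slightly weaker norm is. Let $V_g(x)$ be the sum of the supremum of $|g|$ and the variation of $g$ on $[x-1,x+1]$, and put $N_q(g)=\|V_g\|_q$.

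**Theorem 2** *For $1<q\le2$ and $k\in\mathcal F_1$, we have $N_q(k)\le C_q$.*

*Proof.* For $s\le1$ we have $N_q(sg(s\,\cdot))\le N_q(g)$. So we may assume $k(0)=1$, that is,

$$k=pv,\qquad p(x)=\tau^{-1}P(x/\tau),\qquad v(x)=w(x/\tau).$$

For $a>0$ with $v(a)>0$, put $\Gamma=v(a)^{-2/3}$. We shall prove

$$N_q(p\,\mathbb 1_{[-a,a]})\le C_q\Gamma.\tag{5.1}$$

Since $\mu\{a:w(a)\le s\}\le s$, we have $\int w^{-2/3}d\mu\le3$. The theorem then follows from (5.1) by Minkowski's inequality.

By Lemma 2, $|p(z)|\le Ce^{C|z|}$, which settles the case $a\le8$. Let $a>8$ and $b(x)=xp(x)$. By (2.1), $1+a/\tau\le Cv(a)^{-1/3}$. Lemma 1 and Corollary 1 therefore give, for $1\le R\le a$,

$$\sup_{[-R,R]}|b|\le\Gamma\sqrt R,\qquad\int_{-R}^Rb^2\le C\Gamma^2R.$$

By Cauchy's estimates, $b$ has a Taylor polynomial $b_0$ of degree $N\le CR$ with $|b-b_0|+|b'-b_0'|\le1$ on $[-R,R]$. Bernstein's inequalities on this interval read

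$$\int(R^2-x^2)b_0'^2\le N(N+1)\int b_0^2,\qquad\sqrt{R^2-x^2}\,|b_0'(x)|\le N\sup|b_0|.$$

They yield

$$\int_{-R}^R(R-|x|)(b^2+b'^2)\le C\Gamma^2R^2,\qquad|b'(x)|\le\frac{C\Gamma R}{\sqrt{R-|x|}}.\tag{5.2}$$

Let $H=(|p|+|p'|)\mathbb 1_{[-a,a]}$. Then

$$V_{p\mathbb 1_{[-a,a]}}\le C\,H*\mathbb 1_{[-2,2]}.$$

The even function $H$ is at most $C$ on $[0,2]$, and at most $2(|b|+|b'|)/x$ for $x\ge1$. Using (5.2) with $R=a$, we get $\int_{a-2}^aH\le C\Gamma$.

The interval $[2,a-2]$ is covered by the intervals $[d,2d]$ and $[a-2d,a-d]$, where $d=a/4,a/8,\dots$ and $d\ge1$. On each of them $\int H^2\le C\Gamma^2/d$, by (5.2) with $R=4d$ and $R=a$ respectively. By Hölder's inequality, the $L^q$ norm of $H$ on each is at most $C\Gamma d^{1/q-1}$. These bounds are summable because $q>1$. Young's inequality now gives (5.1). □

### 5.2 Fourier transforms

For functions of the frequency $t$, we write $\|\cdot\|_U$ and $\langle\cdot,\cdot\rangle_U$ for the norm and scalar product of $L^2(U,dt/2\pi)$, and omit $U$ when $U=\mathbb R$. A *cell* is the union of an interval of $[0,\infty)$ and its mirror image.

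**Lemma 4** *Let $0<\delta<1/4$. There are $T\ge4$ and a partition of $[-T,T]$ into finitely many cells, depending only on $\delta$ and $A$, with the following property. For each $k\in\mathcal F_1$, with $\lambda=\hat k$, there is a union $U$ of cells such that:*

(a) *$|\lambda|\le1/2$ on $\{|t|>T\}$, and $\|\lambda\|_{\{|t|>T\}}\le\delta$;*

(b) *if $J$ is a cell outside $U$ and $a$ is $(1-\lambda)^2$ or $\lambda(1-\lambda)$, then for some constant $a_J$,*

$$|a-a_J|\le\delta T^{-1/2}|1-\lambda|\quad\text{and}\quad|a_J|\le C_\delta|1-\lambda|\quad\text{on }J;$$

(c) *$\|1-\lambda\|_U\le\delta$;*

(d) *either $\|\lambda\|_U\le\delta$, or $U$ is an interval and $|\lambda|\le\delta$ outside $U$.*

*Proof.* Put $s=k(0)$. Call $k$ *$\gamma$-sharp* if

$$\|\lambda-\mathbb 1_{[-\pi s,\pi s]}\|\le\gamma\quad\text{and}\quad|\lambda(t)|\le\gamma\ \text{ for }|t|\ge\pi s+\gamma.$$

By Theorem 1 this holds when $\tau$ exceeds some $\tau_0(\gamma)$. The kernels $K=Pw$ with $\tau\le\tau_0$ are relatively compact in $L^2(e^{|x|/(2A)}dx)$. This follows from the theorems of Helly and Montel and the bound $K^2\le\tau_0^2w$. In particular their Fourier transforms tend to zero at infinity uniformly. For these kernels, $k=h^{-1}K(\cdot/h)$ is therefore $\gamma$-sharp once $h$ is large, since $\|\lambda\|^2\le s\le\tau_0/h$. Also $h\ge\tau\ge1/(2A^2)$.

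It follows that the kernels which are not $\gamma$-sharp lie in a compact subset $\mathcal C_\gamma$ of $L^2(e^{c_\gamma|x|}dx)$. The Fourier transforms of the elements of $\mathcal C_\gamma$ are real analytic, and they form a compact set both in $L^2$ and in $C_0(\mathbb R)$.

Choose $T\ge4$ so that (a) holds on $\mathcal C_\delta$. It also holds for $\delta$-sharp kernels. Next put $\gamma=\delta^2/(10\sqrt T)$ and take a partition of mesh at most $\gamma$.

If $k$ is $\gamma$-sharp, let $U$ be the smallest union of cells containing $[-\pi s-\gamma,\pi s+\gamma]$. Then (c) and the second alternative in (d) hold, and (b) holds with $a_J=1$ and $a_J=0$ respectively.

For elements of $\mathcal C_\gamma$, the set $\{\lambda=1\}$ is finite. By compactness there is $\kappa\in(0,1/2)$ such that, for all of them, $\{|1-\lambda|\le2\kappa\}\cap[-T,T]$ has measure at most $\delta^2$. By equicontinuity we may take the mesh so small that $\lambda$, $(1-\lambda)^2$ and $\lambda(1-\lambda)$ oscillate by at most $\kappa\delta T^{-1/2}$ on each cell. Let $U$ be the union of the cells which meet $\{|1-\lambda|\le\kappa\}$. Then (b), (c) and the first alternative in (d) hold. □

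## 6 Probabilities of deviation

In this section $\|f\|_2=1$. Let $F$ be the law of $X_1$, let $G$ be the law of $X_1-X_2$, and put $\nu=n^{-1}\sum\delta_{X_i}-F$. For every interval $J$,

$$F(J)\le|J|^{1/2},\qquad G(J)\le\min(|J|,|J|^{1/2}).$$

Define a random signed measure $W$ by

$$W(g)=\frac1n\sum_{i\ne j}\iint g(x-x')\,(\delta_{X_i}-F)(dx)\,(\delta_{X_j}-F)(dx').$$

Expanding the product gives $W=W_0-W_1+W_2$, with positive measures $W_0=n^{-1}\sum_{i\ne j}\delta_{X_i-X_j}$, $W_1$ and $W_2=(n-1)G$.

Throughout, $S\ge1$ is a power of two, $g_S(x)=Sg(Sx)$, $p=100$ and $p'=100/99$. Let $\mathcal D_S$ be the set of intervals $[j/S,(j+1)/S)$, $j\in\mathbb Z$. Let $\omega(J)$ be the supremum of $|W(J')|$ over subintervals $J'$ of $J$, and put

$$\Omega_S=\Big(\sum_{J\in\mathcal D_S}\omega(J)^p\Big)^{1/p}.$$

On each interval, decompose $g$ into a constant and two monotone parts, and integrate over their level sets. Hölder's inequality then gives

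$$|W(g_S)|\le S\,N_{p'}(g)\,\Omega_S.\tag{6.1}$$

**Lemma 5** *For $\gamma>0$, $n\ge n_0(\gamma)$ and all $S$, we have $\Pr(\Omega_S>\gamma)\le C_\gamma S^{-2}$.*

*Proof.* The measure $W_1+W_2$ has total mass at most $3n$, and gives an interval $J$ mass at most $3n|J|^{1/2}$. So

$$\Big(\sum_{J\in\mathcal D_S}(W_1+W_2)(J)^p\Big)^{1/p}\le3/n\qquad\text{if }S\ge n^6.\tag{6.2}$$

We use the following consequence of the Rosenthal inequality for U-statistics (Giné et al. 2000). If $H$ is bounded and has mean zero in each variable, then

$$\mathbb E\Big|\sum_{i\ne j}H(X_i,X_j)\Big|^p\le C\big(n^p(\mathbb EH^2)^{p/2}+n^{1+p/2}\,\mathbb E|H|^p\big).$$

It gives $\mathbb E|W(J)|^p\le C\,G(J)(|J|^{p/2-1}+n^{1-p/2})$, and therefore

$$\mathbb E\sum_{J\in\mathcal D_S}|W(J)|^p\le C(S^{1-p/2}+n^{1-p/2}).\tag{6.3}$$

Let $S'$ be the first power of two not less than $\max(S,n^6)$. A subinterval of $J\in\mathcal D_S$ is a disjoint union of at most two dyadic intervals of each length from $1/S$ to $1/S'$, and at most two subintervals of members of $\mathcal D_{S'}$. For a member $J'$ of $\mathcal D_{S'}$ we use $\omega(J')\le|W(J')|+W_1(J')$. By (6.2), (6.3) and Minkowski's inequality,

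$$(\mathbb E\,\Omega_S^p)^{1/p}\le C(S^{1/p-1/2}+n^{1/p-1/2}\log n)\le C\min(S,n)^{-1/3}.$$

Markov's inequality proves the lemma for $S\le n^{14}$.

Let $S>n^{14}$. Suppose that some $J\in\mathcal D_S$ contains at least $196$ of the differences $X_i-X_j$, $i\neq j$. The corresponding graph has more than $14$ non-isolated vertices, so it contains a forest with seven edges. There are at most $n^{14}$ such oriented forests. List the edges of one of them so that each introduces a new vertex. The first edge determines $J$, and each later difference falls in $J$ with conditional probability at most $S^{-1/2}$. The event thus has probability at most $n^{14}S^{-3}\le S^{-2}$.

Outside this event, $\sum_JW_0(J)^p\le n(196/n)^{p-1}$. With (6.2), this gives $\Omega_S\le\gamma$ for $n\ge n_0(\gamma)$. □

At scale $S$, write the signal and the noise as

$$\sigma(t)=\sqrt n\,\varphi(St),\qquad\zeta(t)=\sqrt n\,\hat\nu(St).$$

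**Lemma 6** *Let $\delta$, $T$ and $U$ be as in Lemma 4. For $n\ge n_0(\delta,A)$ there is a random $S_0$, with $\mathbb ES_0\le C_\delta$, such that for all $S\ge S_0$ and all $k\in\mathcal F_1$:*

(i) *$|W(k_S)|\le\delta S$;*

(ii) *$\big|\|a\zeta\|^2-\|a\|^2\big|\le\delta^2$ when $a$ is one of $\lambda$, $\lambda\mathbb 1_U$, $(1-\lambda)\mathbb 1_U$, $\lambda\mathbb 1_{\{|t|>T\}}$, $\mathbb 1_{[-T,T]}$;*

(iii) *$|\langle a\sigma,\zeta\rangle_{[-T,T]\setminus U}|\le2\delta\|(1-\lambda)\sigma\|$ when $a$ is $(1-\lambda)^2$ or $\lambda(1-\lambda)$.*

*Proof.* The inverse Fourier transform of the indicator of a cell is $O(1/(1+|x|))$, and so is its derivative. Hence it has finite $N_q$ for every $q>1$. Moreover $V_{g*g'}\le V_g*|g'|$. Let $\hat g=a$ be one of the functions in (ii). By Theorem 2 and Young's inequality, $N_q(g)+N_q(g*g)\le C_{\delta,q}$ for $1<q\le2$. Now

$$S\|a\zeta\|^2=n\|g_S*\nu\|_2^2=W((g*g)_S)+\frac1n\sum_i\|g_S(\cdot-X_i)-g_S*f\|_2^2.$$

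Here $\|g_S\|_2^2=S\|a\|^2$ and $\|g_S*f\|_2\le\|g_S\|_{4/3}\|f\|_{4/3}\le C_\delta S^{1/4}$. By (6.1),

$$\big|\|a\zeta\|^2-\|a\|^2\big|\le C_\delta(\Omega_S+S^{-1/4}).\tag{6.4}$$

For a cell $J$, let $Z_J=|\langle\sigma,\zeta\rangle_J|/\|\sigma\|_J$, with $0/0=0$. If the denominator is not zero, then

$$Z_J=n^{-1/2}\Big|\sum_i(Y_i-\mathbb EY_i)\Big|,\qquad Y_i=S^{-1/2}\psi(X_i),$$

where $\psi$ is real and nonrandom, $\|\psi\|_2=1$, and $\hat\psi$ is supported in $[-TS,TS]$. Thus $\|\psi\|_\infty\le\sqrt{TS}$. Since $\int|\psi|f\le1$, we get $|Y_i|\le\sqrt T$ and $\mathbb EY_i^2\le\sqrt{T/S}$.

Fix $\gamma>0$. With constants depending on $\gamma$ and $T$, the inequalities of Bernstein and Bennett give respectively

$$\Pr(Z_J>\gamma)\le2e^{-cS^{1/4}}\quad(S\le n^2),\qquad\Pr(Z_J>\gamma)\le2(CS^{-1/4})^{c\sqrt n}\quad(S>n^2).$$

Both bounds are $O(S^{-2})$, uniformly for large $n$.

Let $S_0$ be the first power of two, not less than $\gamma^{-4}$, from which on $\Omega_S$ and all the $Z_J$ are at most $\gamma$. By Lemma 5 and the last bounds, $\Pr(S_0>S)\le C_{\gamma,\delta}S^{-2}$, so $\mathbb ES_0\le C_{\gamma,\delta}$.

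Take $\gamma$ small in terms of $\delta$ and $A$. Then (i) follows from (6.1) and Theorem 2, and (ii) from (6.4). By Lemma 4(b), the left side of (iii) is at most

$$\|(1-\lambda)\sigma\|\Big(\delta T^{-1/2}\|\zeta\|_{[-T,T]}+C_\delta\sum_JZ_J\Big).$$

By (ii), $\|\zeta\|_{[-T,T]}^2\le T$. This gives (iii). □

## 7 The multiple kernel method

### 7.1 The oracle inequality

Put $\Delta(L)=\mathrm{CV}(L)-\inf_{\mathcal F}\mathrm{CV}$.

**Theorem 3** *Let $\mathcal F$ be as in Sect. 2 and let $\varepsilon>0$. There are $n_0$ and $C_\varepsilon$, depending only on $\varepsilon$ and $A$, with the following property. For every density $f\in L^2(\mathbb R)$ and every $n\ge n_0$, there is a random variable $Y\ge0$ with $\mathbb EY\le1$ such that, almost surely, CV is bounded below on $\mathcal F$ and*

$$|\mathrm{ISE}(L)-M_n|\le\varepsilon M_n+C_\varepsilon\Big(\Delta(L)+\frac{Y\|f\|_2^2}{n}\Big)\qquad\text{for all }L\in\mathcal F.$$

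*Proof.* A change of scale preserves $\mathcal F$ and multiplies ISE, CV and $\|f\|_2^2$ by the same factor. So assume $\|f\|_2=1$. Put

$$\mathcal R(L)=\|L*f-f\|_2^2+\|L\|_2^2/n,\qquad\mathcal R^*=\inf_{\mathcal F}\mathcal R>0.$$

Since $\mathrm{MISE}(L)=\mathcal R(L)-\|L*f\|_2^2/n$,

$$(1-2/n)\mathcal R^*-2/n\le M_n\le\mathcal R^*.\tag{7.1}$$

Fix a small $\delta$ and take $S_0$ from Lemma 6. Below, $C$ does not depend on $\delta$.

*Step 1: the criterion.* Let $S\ge\max(S_0,L(0))$. Then $L=k_S$ with $k\in\mathcal F_1$. Put

$$\beta=\|(1-\lambda)\sigma\|,\qquad\beta_U=\|(1-\lambda)\sigma\|_U.$$

We have $\frac nS\mathcal R(L)=\beta^2+\|\lambda\|^2$ and $\|\lambda\|\le1$. Parseval's formula and the definition of $W$ give

$$\frac nS(\mathrm{ISE}(L)-\mathcal R(L))=\|\lambda\zeta\|^2-\|\lambda\|^2-2\langle\lambda(1-\lambda)\sigma,\zeta\rangle,\tag{7.2}$$

$$\frac nS(\mathrm{CV}(L)+1-\mathrm{ISE}(L))=-\frac{2n}{(n-1)S}W(L)-2\langle\lambda\sigma,\zeta\rangle.\tag{7.3}$$

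Add these identities. The terms quadratic in the noise are $O(\delta)$ by Lemma 6. The linear terms sum to

$$-2\langle\sigma,\zeta\rangle_{[-T,T]}+2\langle(1-\lambda)^2\sigma,\zeta\rangle_{[-T,T]}-2\langle(2-\lambda)\sigma,\lambda\zeta\rangle_{\{|t|>T\}}.$$

The first scalar product does not depend on $L$. In the second, the part over $U$ is at most $\beta\|(1-\lambda)\zeta\|_U\le2\delta\beta$ in modulus, by Lemmas 4(c) and 6(ii). The rest is at most $2\delta\beta$ by Lemma 6(iii). In the third, $|2-\lambda|\le3|1-\lambda|$, so Lemmas 4(a) and 6(ii) give the bound $6\delta\beta$. Hence, for a random variable $\xi_S$ not depending on $L$,

$$|\mathrm{CV}(L)-\mathcal R(L)-\xi_S|\le C\delta\,\frac Sn(1+\beta^2).\tag{7.4}$$

Choose $L'\in\mathcal F$ with $\mathcal R(L')\le(1+\delta)\mathcal R^*$. Given $L$, let $S$ be the first power of two not less than $\max(S_0,L(0),L'(0))$, and put

$$\Sigma=\mathcal R(L)+S_0/n.$$

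By (3.3), $L(0)\le C\|L\|_2^2\le Cn\mathcal R(L)$, and likewise for $L'$. Therefore $\frac Sn(1+\beta^2)\le C\Sigma$ for both kernels. Applying (7.4) to both gives

$$\mathrm{CV}(L)-\mathrm{CV}(L')\ge\mathcal R(L)-\mathcal R^*-C\delta\Sigma.$$

For small $\delta$, this shows that CV is bounded below and that

$$0\le\mathcal R(L)-\mathcal R^*\le\Delta(L)+C\delta\Sigma,\qquad\Sigma\le2(\mathcal R^*+\Delta(L)+S_0/n).\tag{7.5}$$

*Step 2: the loss.* Splitting the scalar product in (7.2) in the same way gives

$$|\mathrm{ISE}(L)-\mathcal R(L)|\le C\delta\Sigma+\frac{2S}{n}\,\beta_U\|\lambda\zeta\|_U.\tag{7.6}$$

Under the first alternative of Lemma 4(d), the last term is also at most $C\delta\Sigma$.

Under the second, we only have $\|\lambda\zeta\|_U\le2$. We show instead that a nearly optimal kernel has almost no bias on $U$. Since $\mathcal F$ contains a whole hierarchy, Theorem 1(i) shows that every rescaled sinc kernel is an $L^2$ limit of members of $\mathcal F$. The functional $\mathcal R$ is continuous on $L^2$. Using the sinc kernel with transform $\mathbb 1_U(t/S)$, and then Lemma 4(c) and (d), we get

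$$\frac nS\mathcal R^*\le\|\sigma\|_{\mathbb R\setminus U}^2+\|\mathbb 1_U\|^2\le\frac{\beta^2-\beta_U^2}{(1-\delta)^2}+(\|\lambda\|+\delta)^2.$$

Consequently

$$\frac Sn\beta_U^2\le\mathcal R(L)-\mathcal R^*+C\delta\Sigma\le\Delta(L)+C\delta\Sigma.$$

Insert $\beta_U\le\delta^{1/2}+\delta^{-1/2}\beta_U^2$ in (7.6). Under either alternative we obtain

$$|\mathrm{ISE}(L)-\mathcal R^*|\le C\delta^{1/2}\Sigma+C\delta^{-1/2}\Delta(L).$$

Choose $\delta$ small in terms of $\varepsilon$, and put $Y=S_0/\mathbb ES_0$. The theorem follows from (7.1) and (7.5). □

### 7.2 Asymptotic optimality

Let $L_n\in\mathcal F$ be any measurable choice with $\Delta(L_n)\le1/n$. Theorem 3 gives (1.1).

By Parseval's formula (Watson and Leadbetter 1963), the smallest MISE over all square integrable kernels is

$$M_n^*=\frac1{2\pi}\int\frac{|\varphi|^2(1-|\varphi|^2)}{1+(n-1)|\varphi|^2}.$$

It is attained by the kernel $L_n^*$ with transform $n|\varphi|^2/(1+(n-1)|\varphi|^2)$. Completing the square shows that

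$$\mathrm{MISE}(L)\ge M_n^*+\|L-L_n^*\|_2^2/n.\tag{7.7}$$

Parts (ii) and (iii) below use the efficiency of the sinc kernel for very smooth densities (Davis 1977) and that of the Laplace kernel for discontinuous ones (van Eeden 1985).

**Corollary 2** *Let $\mathcal F$ be as in Sect. 2 and let $f\in L^2$.*

(i) *If the support of $\varphi$ is unbounded, then $\mathbb E|\mathrm{ISE}(L_n)/M_n-1|\to0$. If it is bounded, then $\mathbb E\,\mathrm{ISE}(L_n)=O(1/n)$.*

(ii) *Suppose that $|\varphi|$ is positive and nonincreasing on $(0,\infty)$, and that $\varphi(\kappa t)/\varphi(t)\to0$ as $t\to\infty$ for every $\kappa>1$. Then $\mathbb E\,\mathrm{ISE}(L_n)\sim M_n^*$.*

(iii) *Let $f(x)=e^{-x}\mathbb 1_{x>0}$. If $e^{-|x|}$ is among the shapes, then $\mathbb E\,\mathrm{ISE}(L_n)\sim M_n^*$. If $\mathcal F$ is generated by one shape which is not of the form $e^{-c|x|}$, then $\liminf M_n/M_n^*>1$.*

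*Proof.* Comparison with sinc kernels gives, for every $s>0$,

$$M_n\le\frac{s}{\pi n}+\frac1\pi\int_s^\infty|\varphi|^2.\tag{7.8}$$

(i) The second assertion follows from (1.1) and (7.8). Suppose that $nM_n$ is bounded along a subsequence. By (7.1) and (3.3), there are kernels $L\in\mathcal F$ with $L(0)$ bounded and $\|L*f-f\|_2\to0$. By Lemma 4(a), $|\hat L|\le1/2$ outside a fixed interval, so $\varphi$ vanishes outside it. For unbounded support we thus have $nM_n\to\infty$, and (1.1) applies.

(ii) Choose $s_n$ with $|\varphi(s_n)|^2=1/n$. The hypothesis gives $\int_{s_n}^\infty|\varphi|^2=o(s_n/n)$. It also gives $n|\varphi|^2\to\infty$ uniformly on $[0,s_n/\kappa]$, for each $\kappa>1$. By (7.8) and the formula for $M_n^*$, both $M_n$ and $M_n^*$ are equivalent to $s_n/(\pi n)$. Apply (i).

(iii) Here $|\varphi|^2=1/(1+t^2)$, so $L_n^*(x)=\frac12\sqrt n\,e^{-\sqrt n|x|}$ and $M_n^*\le1/(2\sqrt n)$. In the first case $M_n=M_n^*$, and (i) applies. In the second case, by Theorem 1(i), the closure of $\mathcal F$ in $L^2$ consists of $\mathcal F$, the sinc kernels and zero. Kernels with $r\ge2$ have zero second moment, so $\frac12e^{-|x|}$ is at a distance $d>0$ from $\mathcal F$. By scaling and (7.7), $M_n-M_n^*\ge d^2/\sqrt n$. □

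*Remark.* For the standard normal law, (ii) gives $\mathbb E\,\mathrm{ISE}(L_n)\sim\sqrt{\log n}/(\pi n)$. By (1.1) and (7.8), the same estimate has risk $O(n^{-2\alpha/(2\alpha+1)})$ uniformly on each class $\int|t|^{2\alpha}|\varphi|^2\le C$, for every $\alpha>0$.

### 7.3 A hierarchy for which the method fails

The weight in the next theorem satisfies every condition of Sect. 2 except monotonicity.

**Theorem 4** *Let $0<\eta<1$. There is an even continuous function $w$ of bounded variation, supported in $[-3,3]$, equal to $1-x^2$ on $[-1,1]$ and with values in $[0,\eta]$ elsewhere, with the following property. For every $n\ge2$ and every sample with $X_1\ne X_2$, the infimum of CV over all orders and window-widths in its hierarchy is $-\infty$.*

*Proof.* Let $w_0=(1-x^2)_+$ and $x_j=3-1/j$. We obtain $w_j$ by adding to $w_{j-1}$ two narrow triangular bumps of height $\eta2^{-j}$, centred at $\pm x_j$. All the bumps will be disjoint.

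Suppose that $w_{j-1}$ has been built, with support $E\subset[-b,b]$ and $b<x_j$. Consider $P$, $B$, $K$, $Q$ and $m$ for this weight. Constants may depend on $j$ but not on $r\ge2$. Markov's inequality on each component of $E$ gives

$$\sup_E|q|\le Cr^2\|q\|_{L^2(w_{j-1})}\qquad(\deg q\le r+1).$$

Hence $\tau\le Cr^4$ and $\sup_E|P|\le Cr^4$. Also

$$1/6\le\tau=B'(0)\le Cr^4\|B\|_{L^2(w_{j-1})},$$

so that $|m(x_j)|\ge cr^{-8}$. By (2.2),

$$|Q(x_j)|=\Big|\sum_{l\ge r+2}x_j^{-l}\int s^lK(s)ds\Big|\le Cr^4(b/x_j)^r.$$

The identity $BQ=m$ now shows that $|P(x_j)|$ grows exponentially with $r$. The zeros of $P$ lie in $(-b,b)$, so $P>0$ on $[b,3]$ when $4$ divides $r$. Fix such an $r=r_j$ with

$$\eta2^{-j}P(x_j)>j\big(1+\sup_E|P|\big).$$

The polynomial $P$ depends continuously on the moments of the weight. This inequality and positivity on $[b,3]$ therefore persist if the bumps of index $j$ and higher have sufficiently small total mass. Choose the widths inductively so that this holds for every $j$, and let $w=\lim w_j$.

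Now let $K=Pw$ be the kernel of $w$ with $r=r_j$, and put $a_j=1+\sup_E|P|$. Then

$$K\ge-a_j,\qquad\|K\|_2^2\le P(0)\le a_j,\qquad K(\pm x_j)\ge ja_j.$$

For $h=|X_1-X_2|/x_j$,

$$\mathrm{CV}(h^{-1}K(\cdot/h))\le h^{-1}a_j\,(3-4j/n^2),$$

which tends to $-\infty$ as $j\to\infty$. □

*Remark.* Under a fixed bound on the order, this hierarchy consists of finitely many compactly supported kernels of bounded variation, up to scale. They satisfy Theorem 2, and Lemma 4 with the first alternative in (d). The proof of Theorem 3 then applies, with constants depending on $w$ and on the bound. The failure is thus due to the unbounded order alone.
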